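# Optimal Finite Sample Inference for the Local Average Treatment Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much evidence a sample can provide about the local average treatment effect when a binary instrument is independent given covariates, the outcome is bounded, and neither outcomes nor treatment selection are modeled. The answer is a number $K$: the largest gain in log-likelihood from predicting the instrument with the treatment and the outcome, subject to a one-sided slope constraint. We derive the best predictor and show that $nK=\log(1/\alpha)$ is the sharp threshold for rejection at level $\alpha$, whatever the strength of the instrument. The tests keep their level at every sample size although the instrument propensity score is unknown. Under a mild nondegeneracy condition, a sequential balancing step makes the cost of the unknown score negligible once its smoothness exceeds half the covariate dimension. A single test attains the optimal error exponents at all distributions. Tests based only on the two reduced forms can be arbitrarily inefficient. In a normal Roy model with take-up $\Gamma\to0$ they need order $\Gamma^{-2}$ observations, while the optimal number is $\Gamma^{-(2-\rho^2)+o(1)}$, where $\rho^2$ is the share of the variance of the selection index explained by covariates.

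## 1 Introduction

Instrumental variable estimates are often imprecise, above all when few units respond to the instrument. It is therefore important to know whether standard methods use all that the data say about the local average treatment effect (LATE). Heiler (2020) estimates the LATE with inverse probability weights that balance covariates across instrument groups. He distinguishes three levels of information, namely assignment, treatment selection and outcomes, and asks what the higher levels can add. In the usual asymptotic theory they add nothing to first order, since weights built from the first level already reach the efficiency bound of Frölich (2007). That theory fixes the distribution and considers hypotheses within $n^{-1/2}$ of the truth. We solve the inference problem without this approximation, and the answer changes.

The idea is to let the instrument propensity score depend on the treatment and the outcome. The instrument moves only compliers. Hence, if the LATE is at most $t$, no forecast of the instrument that obeys a certain slope constraint can outperform the true propensity score. A forecast that outperforms every candidate score is therefore evidence that the LATE exceeds $t$. We show that, to first order, there is no other evidence.

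There are four main results.

1. Theorem 4.1 computes the Kullback–Leibler distance $K$ from any distribution to the hypothesis. The optimal forecast is a truncated linear probability model.
2. Theorem 4.2 gives matching finite sample bounds around the threshold $nK=\log(1/\alpha)$. Its main ingredient is a balancing inequality that controls the cost of the unknown propensity score.
3. Theorem 4.3 gives one test that is optimal in the senses of Bahadur and Hoeffding at every distribution.
4. Theorem 5.1 expresses the attainable precision through the treatment selection step alone. It shows that this information can reduce the order of the required sample size.

Efficient weighting estimators of the LATE are studied by Donald et al. (2014) and Heiler (2020). Their guarantees are asymptotic and need a strong instrument. The test of Anderson and Rubin (1949) is robust to weak instruments, and it is optimal among unbiased tests in the just-identified Gaussian model (Moreira, 2009). Randomization tests are exact under a sharp model for the individual effects (Imbens and Rosenbaum, 2005). None of these methods uses the inequalities implied by monotonicity and exclusion (Balke and Pearl, 1997; Kitagawa, 2015). Rieder (2002) gives local bounds for models with binding inequalities. The gains below do not require any inequality to bind.

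Joffe and Brensinger (2003), Huntington-Klein (2020) and Coussens and Spiess (2021) gain precision by weighting with estimated compliance, which changes the estimand when effects are heterogeneous. Hazard and Löwe (2023) drop groups with an insignificant first stage, which gives up uniform validity unless heterogeneity is restricted. We keep both the estimand and uniform validity.

Several tools are borrowed. The duality between test statistics with mean at most one and Kullback–Leibler projections is developed in general by Grünwald et al. (2024) and Larsson et al. (2025). Van Dam et al. (2005) use such projections for latent type models in physics. Dividing by a maximized likelihood follows Wasserman et al. (2020). The optimality criteria are those of Hoeffding (1965) and Bahadur (1967); see Kitamura (2001) for moment conditions. Our balancing step is a sequential relative of the correction of Wang and Shah (2020), chosen in the manner of defensive forecasting (Vovk et al., 2005). To our knowledge, the solution for the LATE model, the balancing inequality and the resulting sample size bounds are new.

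Section 2 introduces the model and Section 3 the tests. Section 4 establishes optimality, Section 5 studies the treatment selection step, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Identification and Instrument Forecasts

We observe $n$ independent copies of $(Z,W)$, where $W=(X,D,Y)$. The instrument $Z$ and the treatment $D$ are binary, and $X\in[0,1]^{d_x}$ after rescaling. The covariates may have any distribution. We assume the following.

- **A.1** (Exclusion) $D=D(Z)$ and $Y=Y(D)$, with $Y(0),Y(1)\in[0,1]$.
- **A.2** (Conditional Independence) $(D(0),D(1),Y(0),Y(1))$ is independent of $Z$ given $X$.
- **A.3** (Monotonicity) $D(1)\ge D(0)$.
- **A.4** (First Stage) $\Gamma=E[D(1)-D(0)]>0$.
- **A.5** (Propensity Score) $\pi_P(x)=P(Z=1\mid X=x)$ belongs to a known class $\Pi$ of functions with values in $[\delta,1-\delta]$, where $\delta>0$.

For measurability, $\Pi$ is taken to have a countable subset that is dense under pointwise convergence. Some restriction on $\Pi$ is unavoidable when outcomes are not modeled (Robins and Ritov, 1997).

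Let $\mathcal P$ be the set of laws of $(Z,W)$ that satisfy A.1–A.5. The LATE is
$$\tau=E[Y(1)-Y(0)\mid D(1)>D(0)].$$
For $t\in(-1,1)$ we test $\mathcal P_t=\{Q\in\mathcal P:\tau(Q)\le t\}$. Replacing $Y$ by $1-Y$ gives the opposite hypothesis, and inverting the tests gives confidence sets.

For a function $q$ with values in $[0,1]$, write $q(1|w)=q(w)$ and $q(0|w)=1-q(w)$, and likewise for $\pi$. The signed inverse probability weights are
$$A^\pi=\frac{2Z-1}{\pi(Z|X)},\qquad A=A^{\pi_P}.$$
With $W(z)=(X,D(z),Y(D(z)))$, every bounded $g$ satisfies $E[Ag(W)]=E[g(W(1))-g(W(0))]$. In particular $\Gamma=E[AD]$, and $\tau=\Delta/\Gamma$ with $\Delta=E[AY]$.

Call a bounded measurable function $g$ *compatible* if, for some slope $\lambda\ge0$,
$$g(x,1,y_1)-g(x,0,y_0)\le\lambda(y_1-y_0-t)\qquad\text{for all }x,y_0,y_1.\tag{2.1}$$
Compatible functions form a convex cone that contains $y-td$ and all bounded functions of $x$. Since $W(1)=W(0)$ for all units other than compliers,
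$$E[Ag(W)]\le\lambda\Gamma(\tau-t).$$

A *forecast* is a compatible function $q$ with values in $[0,1]$. Because $q(Z|W)/\pi_P(Z|X)=1+A\{q(W)-\pi_P(X)\}$, every forecast satisfies
$$E\left[\frac{q(Z|W)}{\pi_P(Z|X)}\right]\le1\qquad\text{whenever }\tau\le t.\tag{2.2}$$

## 3 The Tests

### 3.1 The Likelihood Statistic

Given forecasts $q_j$ and weights $w_j>0$ with $\sum_jw_j\le1$, set
$$E_n=\frac{\sum_jw_j\prod_{i=1}^nq_j(Z_i|W_i)}{\sup_{\pi\in\Pi}\prod_{i=1}^n\pi(Z_i|X_i)}.\tag{3.1}$$
The supremum overfits by an amount that depends on the size of $\Pi$. Let $N(\epsilon)$ be the covering number of $\Pi$ in the supremum norm, and define
$$r_n=1+\inf_{\epsilon>0}\Big\{\log N(\epsilon)+\sqrt n\int_0^\epsilon\sqrt{\log N(u)}\,du\Big\}.$$
Then $r_n=1$ for a known score, and $r_n=O(\log n)$ for a bounded Lipschitz parametric family. For a Hölder ball of order $a>d_x/2$, we have $r_n=O(n^{d_x/(2a+d_x)})=o(\sqrt n)$.

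A loss of $r_n$ in $\log E_n$ is too large at conventional levels. The next statistic reduces it.

### 3.2 The Balancing Statistic

Suppose $r_n<\infty$. We use the following consequence of Gaillard and Gerchinovitz (2015, Theorem 2).

**Lemma 3.1.** *There is a deterministic rule that outputs a prediction $p_i$ after seeing $x_i$ and the earlier pairs $(x_j,y_j)$, such that for every sequence with labels $|y_i|\le2\delta^{-3}$,*
$$\sum_{i=1}^n(y_i-p_i)^2\le\inf_{\pi\in\Pi}\sum_{i=1}^n(y_i-\pi(x_i))^2+\bar r,\qquad\bar r=C(\delta)\,r_n.$$

Truncating the predictions to an interval that contains the labels preserves this bound.

Fix a compatible $G$ with $|G|\le1$, a step size $\sigma>0$ and a tolerance $\eta\in(0,1)$. Write $G_i=G(W_i)$. Run three copies of the rule, and at step $i$ proceed as follows.

1. The copies see $X_i$ and return $p_i\in[0,1]$, $p_i^+$ and $p_i^-$.
2. Let $h_i$ be $(p_i^+-p_i^-)/(\eta\sigma)$ truncated to $[-1,1]$.
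3. Let $\hat A_i$ be the signed weight computed from $p_i$ truncated to $[\delta,1-\delta]$, and put $R_i=\hat A_i^2(G_i-h_i)$.
4. The copies receive the labels $Z_i$, $p_i+R_i$ and $p_i-R_i$, respectively.

The last two copies search for a difference of candidate scores against which the residuals $R_i$ are imbalanced, and $h_i$ counteracts it. For $\pi\in\Pi$ write $\pi_i=\pi(X_i)$, and define
$$q_i^\pi=\pi_i+\sigma\{G_i-h_i+M\pi_i(1-\pi_i)(p_i-\pi_i)\},\qquad
\bar E_n=\inf_{\pi\in\Pi}\prod_{i=1}^n\{1+A_i^\pi(q_i^\pi-\pi_i)\}.\tag{3.2}$$
We require $\sigma\le c_0\eta$. The constants $M$ and $c_0$ depend only on $\delta$ and are fixed in Appendix B. They ensure that $q_i^\pi\in[0,1]$.

**Proposition 3.1.** *Rejecting when $E_n\ge1/\alpha$ is a test of level $\alpha$ on $\mathcal P_t$ for every $n$. The same holds for $\bar E_n$.*

*Proof.* Each statistic is at most its value with $\pi$ set to the true score. In (3.2), given the past, $q_i^\pi$ is a forecast evaluated at $W_i$, because $h_i$ and $p_i$ then depend on $X_i$ only. By (2.2) and iterated expectations, both upper bounds have mean at most one. Markov's inequality finishes the proof. ∎

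## 4 Statistical Properties of the Tests

From now on $\alpha\le0.05$, $L=\log(1/\alpha)$ and $\beta\in(0,1/2)$. The letter $C$ denotes constants that depend only on $\delta$ and $\beta$.

### 4.1 The Information Bound

Define
$$K=K(P,t)=\inf_{Q\in\mathcal P_t}\mathrm{KL}(P\|Q),\qquad e(w)=P(Z=1\mid W=w).$$
Let $(D',Y')$ be a conditionally independent copy of $(D,Y)$ given $X$, and put
$$\omega=E\big[D(1-D')(t+Y'-Y)_+^2\big].$$
This measure of nondegeneracy is positive as soon as a treated and an untreated unit with the same covariates can have an outcome difference below $t$. It need not be small when the instrument is weak.

**Theorem 4.1 (Information Bound).** *For every $P\in\mathcal P$ and $t\in(-1,1)$,*
$$K(P,t)=\max_{q\text{ forecast}}E\left[\log\frac{q(Z|W)}{\pi_P(Z|X)}\right].$$
*In particular, $K$ does not depend on $\Pi$. The maximum is attained at*
$$q^*(x,d,y)=\begin{cases}\min\{e(x,1,y),\ h(x)+\lambda(y-t)\},&d=1,\\ \max\{e(x,0,y),\ h(x)+\lambda y\},&d=0,\end{cases}\tag{4.1}$$
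*for some $\lambda\ge0$ and some function $h$ with $\lambda t\le h\le1-\lambda$. These can be chosen so that $|q^*-\pi_P|\le2\lambda$ and $\lambda^2\omega\le CK$.*

Without the truncation at $e$, (4.1) is a linear probability model for the instrument with regressor $Y-tD$, the variable behind the Anderson–Rubin test. The truncation is what monotonicity and exclusion add.

The forecast $q^*$ is also a balancing score. At an interior optimum, the first-order conditions for $h$ and $\lambda$ say that the weights $1/q^*(Z|W)$ balance $Y-tD$ and every bounded function of $X$ across the instrument groups.

### 4.2 Balancing and the Finite Sample Threshold

Balancing replaces the overfitting cost $r_n$ by $\sigma r_n$.

**Proposition 4.1.** *For every $P\in\mathcal P$, with probability at least $1-\beta$,*
$$\log\bar E_n\ge n\sigma E[AG]-\Big(\frac12+C\eta\Big)n\sigma^2E[A^2G^2]-\frac{C(1+\sigma r_n)}{\eta}.$$

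No smoothness of the outcome regression or of the first stage is needed.

**Theorem 4.2 (Sharp Threshold).** *Let $P\in\mathcal P$, let $\lambda$ be the slope in Theorem 4.1, and put $B=1+\lambda r_n$. The following hold for every $n$.*

1. *If $nK\le L-C\sqrt L$, every level $\alpha$ test has power at most $\beta$ at $P$. This holds even if $\pi_P$ is known.*
2. *If $nK\ge L+C(\sqrt{LB}+B)$, a test based on (3.1) or (3.2) has level $\alpha$ on $\mathcal P_t$ and power at least $1-\beta$ at $P$.*

To interpret this, let $P$, $t$ and $\alpha$ vary with $n$. Suppose that $\alpha\to0$ at any speed, that $\omega$ is bounded away from zero, and that
$$r_n=o(\sqrt{nL}).\tag{4.2}$$
Since $\lambda^2\le CK/\omega$, we have $B=o(nK)$ whenever $nK\ge L$. Thus the best attainable power tends to zero if $\limsup nK/L<1$ and to one if $\liminf nK/L>1$. Weak instrument sequences are included.

Condition (4.2) holds at all levels if the score has Hölder smoothness above $d_x/2$. By comparison, the efficiency theorem of Heiler (2020) assumes $7d_x$ derivatives for the score and differentiable outcome and treatment regressions. The value $d_x/2$ is also the boundary for root-$n$ estimation in Robins et al. (2009) as outcome smoothness tends to zero.

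### 4.3 One Test for All Distributions

The test in Theorem 4.2 is valid everywhere, but its forecast is tuned to $P$. On the exponential scale no tuning is needed.

Enumerate the functions with values in $(0,1)$ that are, for each $d$, polynomials in $(x,y)$ with rational coefficients. Give the $j$th function weight $2^{-j}$. Use in (3.1) those that are forecasts, and let $\hat p_n=\min\{1,1/E_n\}$. We need only a weak condition on $\Pi$.

- **B.1** For every $\epsilon>0$, finitely many brackets of $L_1(P)$-width $\epsilon$ cover $\Pi$.

Every Hölder ball of positive order satisfies B.1. Define $K(\tilde P,t)$ by the same infimum as before for an arbitrary law $\tilde P$ of $(Z,W)$, and set
$$I(b)=\inf\{\mathrm{KL}(\tilde P\|P):K(\tilde P,t)\le b\}.$$

**Theorem 4.3 (Simultaneous Optimality).** *Let $P\in\mathcal P$ satisfy B.1.*

1. *Almost surely, $-n^{-1}\log\hat p_n\to K(P,t)$. Every sequence of $p$-values $p_n'$ valid on $\mathcal P_t$ has $\limsup -n^{-1}\log p_n'\le K(P,t)$ almost surely.*
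2. *For all but countably many $b>0$, $-n^{-1}\log P(\hat p_n>e^{-nb})\to I(b)$, and every sequence of tests of level $e^{-nb}$ has $\limsup-n^{-1}\log P(\text{accept})\le I(b)$.*

## 5 Using Information from the Treatment Selection Step

We now describe the attainable precision without reference to the outcomes. A *selection rule* is a measurable map $\kappa$ from covariates to $\{0,1,*\}$. It either predicts the treatment or abstains ($*$). Let $\gamma(x)=E[D(1)-D(0)\mid X=x]$, and define
$$m(\kappa)=E[\gamma(X)1\{\kappa(X)\ne*\}],\qquad v(\kappa)=P(D\ne\kappa(X)).$$
Thus $m$ is the mass of compliers where the rule predicts, and $v$ is the probability that it errs or abstains. Put
$$\varepsilon_n(\kappa)=m(\kappa)+\sqrt{v(\kappa)L/n},\qquad\varepsilon_n=\inf_\kappa\varepsilon_n(\kappa).$$
These quantities depend only on the law of $(X,Z,D)$. The function
$$G_\kappa(x,d,y)=\begin{cases}(y-td)/2,&\kappa(x)=*,\\-(1+t)(d-\kappa(x))/2,&\kappa(x)\ne*\end{cases}$$
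is compatible with slope $1/2$. It discards the outcome wherever the rule makes a prediction.

A *reduced form test* is a test that has level $\alpha$ under every law with $Y\in[0,1]$, score in $\Pi$ and $\Delta-t\Gamma\le0$, whether or not exclusion and monotonicity hold. Anderson–Rubin tests built on weighting or balancing estimates are asymptotic versions of such tests.

The lower bounds use the following condition.

- **B.2** The potential outcomes are binary, and their means given $(X,D(0),D(1))$ lie in $[1/4,3/4]$.

**Theorem 5.1.** *Let $P\in\mathcal P$ and $\tau>t$.*

1. *If $\Gamma(\tau-t)\ge C\{\varepsilon_n(\kappa)+r_n/n\}$, the test based on (3.2) with $G=G_\kappa$, $\eta=1/2$ and $\sigma^2=L/(nv(\kappa))$ has power at least $1-\beta$.*
2. *Under B.2, if $\tau-t\le\min\{1,\varepsilon_n/\Gamma\}/128$, every level $\alpha$ test has power below $1/2$.*
3. *Under B.2, if $\Gamma(\tau-t)\le\min\{1,\sqrt{L/n}\}/8$, every reduced form test has power below $1/2$.*

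Hence, when $r_n/n\lesssim\varepsilon_n$, the optimal precision under B.2 is of order $\min\{1,\varepsilon_n/\Gamma\}$. This holds for every first stage and at fixed levels such as $0.05$. Reduced form tests do no better than the rule that always abstains.

The rule and the step size may be fitted on an independent sample of $(X,Z,D)$. Alternatively, averaging the statistics of $k$ candidates costs at most a change from $L$ to $L+\log k$. A poor choice affects power but not validity.

**Corollary 5.1 (Roy Model).** *Let $D(0)=0$ and $D(1)=1\{\rho X+\sqrt{1-\rho^2}\,V>z\}$, where $X$ (before rescaling) and $V$ are independent standard normal and $\rho\in(0,1)$. Assume B.2 and $r_n=n^{o(1)}$. Fix $\alpha$ and $\tau-t\in(0,1/256]$, and let $z\to\infty$, so that $\Gamma\to0$. The smallest sample size at which a level $\alpha$ test can have power $3/4$ is*
$$\Gamma^{-(2-\rho^2)+o(1)}.$$
*Reduced form tests need at least a constant times $\Gamma^{-2}$ observations.*

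This model has compliers at every covariate value. The gain comes from their concentration, and it grows without bound as take-up falls.

## 6 Concluding Remarks

Optimal inference on the LATE amounts to forecasting the instrument under the constraint (2.1). The best forecast determines the required sample size, and balancing allows it to be used with an unknown propensity score. Treatment selection data, which have no first-order role in the classical efficiency bound, can change the order of the attainable precision.

The results have limits. They need a known outcome range and a known class $\Pi$. The constants are not optimized, and we have not studied computation or simulation performance. We do not claim that the terms involving $r_n$ are necessary at each individual distribution. Finally, the untuned test of Theorem 4.3 is shown to be optimal on the exponential scale only.

## Appendix

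### A Proof of Theorem 4.1

**Lemma A.1.** *For any law $\tilde P$ of $(Z,W)$ and any $\pi\in\Pi$,*
$$\inf_{Q\in\mathcal P_t:\,\pi_Q=\pi}\mathrm{KL}(\tilde P\|Q)=\sup_{q\text{ forecast}}E_{\tilde P}\log\frac{q(Z|W)}{\pi(Z|X)}.$$
*The supremum is unchanged if it is restricted to the polynomial forecasts of Section 4.3.*

*Proof.* The inequality "$\ge$" follows from (2.2) and $\mathrm{KL}(\tilde P\|Q)\ge E_{\tilde P}\log f-\log E_Qf$.

For the converse, let $\Theta$ be the compact space of types $(X,D(0),D(1),Y(0),Y(1))$ with $D(1)\ge D(0)$. Put
$$\phi=(D(1)-D(0))(Y(1)-Y(0)-t).$$
The laws $\mu$ on $\Theta$ with $\int\phi\,d\mu\le0$ form a convex, weakly compact set $\mathcal M$. Let $Q_\mu$ be the observed law generated by $\mu$ and $\pi$.

Let $\theta_0$ be a complier type with $Y(1)=0$ and $Y(0)=1$, so that $\phi(\theta_0)<0$. Mixing $\mu$ with mass $\epsilon$ at $\theta_0$ gives a law in $\mathcal P_t$ and raises the divergence by at most $-\log(1-\epsilon)$. We may therefore take the infimum over $\mathcal M$.

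For a continuous function $u(z,w)>0$, put $\bar u=u(1,W(1))+u(0,W(0))$ and
$$\Psi(\mu,u)=E_{\tilde P}\log\frac{u(Z,W)}{\pi(Z|X)}+1-\int\bar u\,d\mu.$$
Here $\int\bar u\,d\mu=E_{Q_\mu}[u(Z,W)/\pi(Z|X)]$. The divergence $\mathrm{KL}(\tilde P\|Q)$ is the supremum of $E_{\tilde P}\log f+1-E_Qf$ over measurable $f$ bounded away from zero and infinity. Approximating $\pi f$ in $L_1(\tilde P+Q_\mu)$ by continuous functions with the same bounds gives $\sup_u\Psi(\mu,u)=\mathrm{KL}(\tilde P\|Q_\mu)$.

The function $\Psi$ is continuous and affine in $\mu$, and continuous and concave in $u$. By the minimax theorem (Sion, 1958), the infimum in the lemma equals $\sup_u\min_\mu\Psi(\mu,u)$.

Fix $u$ and let $c=\max_{\mathcal M}\int\bar u\,d\mu$. As $1-c\le-\log c$, replacing $u$ by $u/c$ does not lower $\min_\mu\Psi$. So assume $c=1$. The point mass at $\theta_0$ satisfies the constraint strictly, so Lagrange duality gives $\lambda\ge0$ with
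$$\bar u\le1+\lambda\phi\qquad\text{on }\Theta.$$
Define $q(x,1,y)=u(1,x,1,y)$ and $q(x,0,y)=1-u(0,x,0,y)$. For always-takers and never-takers the display reads $u(1,w)+u(0,w)\le1$, so $q(z|w)\ge u(z,w)>0$ for both $z$. For compliers it is (2.1). Thus $q$ is a continuous forecast with values in $(0,1)$, and its expected log ratio is at least $\min_\mu\Psi(\mu,u)$.

Finally, $q-\epsilon d$ satisfies (2.1) with slack $\epsilon$. For small $\epsilon$, every rational polynomial within $\epsilon/2$ of it is a forecast with values in $(0,1)$. Let $\epsilon\to0$. ∎

Taking the infimum over $\pi$ yields
$$K(\tilde P,t)=\sup_qE_{\tilde P}\log q(Z|W)-\sup_{\pi\in\Pi}E_{\tilde P}\log\pi(Z|X).\tag{A.1}$$
For $\tilde P=P$ the second supremum is attained at $\pi_P$.

*Form of the maximizer.* Let $q$ be a continuous forecast with slope $\lambda$, and put $h(x)=\max_y\{q(x,1,y)-\lambda(y-t)\}$. Then
$$q(x,1,y)\le h(x)+\lambda(y-t),\qquad q(x,0,y)\ge h(x)+\lambda y,$$
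which forces $\lambda t\le h\le1-\lambda$. Under these two bounds, $e\log q+(1-e)\log(1-q)$ is maximized pointwise by (4.1), and (4.1) is itself a forecast.

It remains to maximize over $(\lambda,h)$. This set is convex and bounded, since $\lambda\le1/(1+t)$, and the objective is concave. By Mazur's lemma, suitable convex combinations of a maximizing sequence converge almost surely. The integrand is nonpositive and continuous into $[-\infty,0]$, so Fatou's lemma shows that the limit is a maximizer.

*The bound $|q^*-\pi_P|\le2\lambda$.* The laws of $W(1)$ and $W(0)$ have densities $e/\pi_P$ and $(1-e)/(1-\pi_P)$ relative to the law of $W$. By A.1 and A.3 we may therefore take $e(x,1,y)\ge\pi_P(x)\ge e(x,0,y)$ everywhere. Then $q^*$ lies between $\pi_P$ and $\ell=h+\lambda(y-td)$.

Suppose that $\min_{d,y}\ell>\pi_P$ at some $x$. The derivative of the integrand in $h(x)$ is $e/\ell-(1-e)/(1-\ell)$ where there is no truncation. It is zero where there is truncation, which here occurs only for $d=1$. In both cases it is at most $e/\pi_P-(1-e)/(1-\pi_P)$, which has conditional mean zero.

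We may thus lower $h(x)$ until $\min\ell=\pi_P(x)$, without loss and within the constraints. The case $\max\ell<\pi_P$ is symmetric. As $\ell$ varies by at most $2\lambda$ for each $x$, the bound follows.

*Second moments.* Let $\xi=\log\{q^*(Z|W)/\pi_P(Z|X)\}$. Mixtures of $q^*$ and $\pi_P$ are forecasts, so optimality and monotone convergence give $Ee^{-\xi}\le1$. As $\xi\le\log(1/\delta)$, we have $\xi^2\le C(e^{-\xi}-1+\xi)$ and $|e^\xi-1|\le|\xi|/\delta$. Hence
$$E\xi=K,\qquad E\xi^2\le CK,\qquad E[A^2(q^*-\pi_P)^2]\le CK.\tag{A.2}$$
On $\{D=1,D'=0\}$, (2.1) gives $q^*(X,D',Y')-q^*(W)\ge\lambda(t+Y'-Y)$. Therefore $\lambda^2\omega\le4E(q^*-\pi_P)^2\le CK$. ∎

### B Proof of Proposition 4.1

For $\pi\in\Pi$ let $f_i=\pi_i-p_i$ and $F(\pi)=\sum f_i^2+\bar r$. Write $F=F(\pi)$ for a generic candidate, and $f_i^0$ and $F_0$ for the true score. Put
$$S=\sum\hat A_i^2G_i^2,\qquad T=\sum\hat A_i^2(G_i-h_i)^2.$$

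*Step 1: balance.* All labels are bounded by $2\delta^{-3}$. Expanding the squares in Lemma 3.1 for the first copy gives
$$-2\sum f_i(Z_i-\pi_i)\ge F-2\bar r.\tag{B.1}$$
For the other two copies, expand and drop the nonnegative term $\sum(p_i^\pm-p_i)^2$. For all $\pi,\pi'\in\Pi$ this gives
$$2\sum(\pi_i-p_i^+)R_i\le F(\pi),\qquad2\sum(p_i^--\pi_i')R_i\le F(\pi').$$

Next, $(p_i^+-p_i^-)(G_i-h_i)\le\eta\sigma h_i(G_i-h_i)$. This is an equality if $h_i$ is not truncated, and otherwise it follows from $|G_i|\le1$. Also $2h_i(G_i-h_i)\le G_i^2-(G_i-h_i)^2$. Adding up, we obtain on every sample path
$$2\sum(\pi_i-\pi_i')R_i+\eta\sigma T\le\eta\sigma S+F(\pi)+F(\pi').\tag{B.2}$$
Taking $\pi=\pi'=\pi_P$ gives
$$T\le S+2F_0/(\eta\sigma).\tag{B.3}$$

*Step 2: a bound uniform in $\pi$.* Since $A_i^\pi\pi_i(1-\pi_i)=Z_i-\pi_i$, the $i$th factor in (3.2) is $1+u_i$ with
$$u_i=\sigma A_i^\pi(G_i-h_i)-\sigma Mf_i(Z_i-\pi_i).$$
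Set $c_0=\{2(2\delta^{-2}+M)^2\}^{-1}$. Then $|q_i^\pi-\pi_i|\le\delta$ and $|u_i|\le\eta/2$, so $\log(1+u_i)\ge u_i-(1+\eta)u_i^2/2$.

For the linear term, note that
$$A_i^\pi-A_i=-\frac{\pi_i-\pi_P(X_i)}{\pi(Z_i|X_i)\,\pi_P(Z_i|X_i)}.$$
The numerator is at most $|f_i|+|f_i^0|$ in absolute value. The reciprocal of the denominator is within $C(|f_i|+|f_i^0|)$ of $\hat A_i^2$. So (B.2) with $\pi'=\pi_P$ gives
$$\sum A_i^\pi(G_i-h_i)\ge\sum A_i(G_i-h_i)-\eta\sigma S/2-C(F+F_0),$$
where $C$ does not depend on $M$.

For the quadratic term, $|u_i-\sigma\hat A_i(G_i-h_i)|\le\sigma(2\delta^{-2}+M)|f_i|$. Using $(a+b)^2\le(1+\eta)a^2+2b^2/\eta$, (B.3) and $\sigma\le c_0\eta$, we get
$$\sum u_i^2\le(1+\eta)\sigma^2S+4\sigma F_0/\eta+\sigma F.$$

Combining these bounds with (B.1),
$$\sum\log(1+u_i)\ge\sigma\sum A_i(G_i-h_i)-\frac{1+4\eta}2\sigma^2S-\frac{C\sigma F_0}\eta-C_1\sigma F+\frac{\sigma M}2(F-2\bar r),$$
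where $C_1$ depends only on $\delta$. Fix $M=2C_1$. The terms in $F$ cancel, so the bound no longer depends on $\pi$. Since $\bar r\le F_0$ and $S\le(1+\eta)\sum A_i^2G_i^2+CF_0/\eta$,
$$\log\bar E_n\ge\sigma\sum A_i(G_i-h_i)-\Big(\frac12+C\eta\Big)\sigma^2\sum A_i^2G_i^2-\frac{C\sigma F_0}\eta.\tag{B.4}$$

*Step 3: concentration.* Both $p_i$ and $h_i$ are determined by the past and $X_i$. Taking expectations in (B.1) at $\pi_P$ therefore gives $EF_0\le2\bar r$. For the same reason, the variables $A_i(G_i-h_i)-E[AG]$ are martingale differences. By (B.3), their sum has variance at most
$$\delta^{-2}ET\le C\{nE[A^2G^2]+\bar r/(\eta\sigma)\}.$$
The variance of $\sum A_i^2G_i^2$ is at most $CnE[A^2G^2]$.

Apply Markov's inequality to $F_0$ and Chebyshev's inequality to the two sums in (B.4), each with error probability $\beta/3$. Bounding the resulting square roots by $\sqrt x\le\eta x+1/\eta$ proves the claim. ∎

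### C Proof of Theorem 4.2

*Part 1.* By Lemma A.1 there are laws $Q_j\in\mathcal P_t$ with score $\pi_P$ and $\mathrm{KL}(P\|Q_j)\to K$. Put $\zeta_j=\xi-\log(dP/dQ_j)$. Then $E_Pe^{\zeta_j}\le1$ by (2.2), and $E_P\zeta_j\to0$. Thus $E_P[e^{\zeta_j}-1-\zeta_j]\to0$, and $\zeta_j\to0$ in probability.

For any $a$, the power of a level $\alpha$ test is at most
$$\alpha e^a+P\Big(\sum_i\log\frac{dP}{dQ_j}(Z_i,W_i)>a\Big).$$
Take $a=L+\log(\beta/2)$ and let $j\to\infty$ with $n$ fixed. The power is at most $\beta/2+P(\sum\xi_i\ge a)$. By (A.2) and Chebyshev's inequality, this is at most $\beta$ when $nK\le L-C\sqrt L$.

*Part 2.* We first bound the overfitting term
$$\Lambda_n=\sup_{\pi\in\Pi}\sum_i\log\frac{\pi(Z_i|X_i)}{\pi_P(Z_i|X_i)}\ge0.$$
Let $g_i=\pi_i-\pi_P(X_i)$ and $y_i=A_i/\delta^2$. By Taylor's theorem, the $i$th summand is at most
$$A_ig_i-\delta^2g_i^2/2=(\delta^2/2)\{y_i^2-(y_i-g_i)^2\}.$$
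Apply Lemma 3.1 with labels $\pi_P(X_i)+y_i$, and write its bounded predictions as $\pi_P(X_i)+\hat g_i$. Then $\Lambda_n\le(\delta^2/2)(\bar r+2\sum y_i\hat g_i)$. The sum has mean zero, so $E\Lambda_n\le Cr_n$.

Now put $\eta=\sqrt{B/(nK)}<1$. Since $K>0$, we have $\lambda>0$. There are two cases.

If $2\lambda>c_0\eta$, use (3.1) with the single forecast $q^*$. By (A.2), with probability at least $1-\beta$,
$$\log E_n=\sum\xi_i-\Lambda_n\ge nK-C\sqrt{nK}-Cr_n,$$
and in this case $r_n\le CB/\eta$.

If $2\lambda\le c_0\eta$, use (3.2) with $\sigma=2\lambda$ and $G=(q^*-\pi_P)/\sigma$. As $|\sigma AG|\le\eta/2$,
$$K=E\log(1+\sigma AG)\le\sigma E[AG]-(1-\eta)\sigma^2E[A^2G^2]/2.$$
Also $\sigma^2E[A^2G^2]\le CK$ by (A.2). Proposition 4.1 gives $\log\bar E_n\ge nK-C\eta nK-CB/\eta$ with probability at least $1-\beta$.

In both cases the log statistic is at least $nK-C\sqrt{BnK}$. Under the stated condition this is at least $L$. ∎

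### D Proof of Theorem 4.3

*Part 1.* By B.1 and overlap, the strong law holds uniformly over $\{\log\pi(Z|X):\pi\in\Pi\}$. Keeping one term of the numerator of (3.1) at a time and using Lemma A.1 gives $\liminf n^{-1}\log E_n\ge K$ almost surely.

Conversely, let $Q\in\mathcal P_t$ have $k=\mathrm{KL}(P\|Q)<\infty$. For a valid $p$-value,
$$P\Big(p_n'\le e^{-n(k+2\epsilon)},\ \sum_i\log\frac{dP}{dQ}(Z_i,W_i)\le n(k+\epsilon)\Big)\le e^{-n\epsilon}.$$
The Borel–Cantelli lemma and the strong law give $\limsup-n^{-1}\log p_n'\le k$. Let $k\downarrow K$. The bound applies to $\hat p_n$ by Proposition 3.1.

*Part 2, attainment.* For each integer $k$, cover $\Pi$ by finitely many brackets of width $1/k$, with endpoints in $[\delta,1-\delta]$ and each meeting $\Pi$. For a bracket $[l,u]$ let $\bar\pi(1|x)=u(x)$ and $\bar\pi(0|x)=1-l(x)$. Let $\mathcal F_k$ be the set of laws $\tilde P$ such that
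$$E_{\tilde P}\log q_j(Z|W)\le b+1/k+\max_{\bar\pi}E_{\tilde P}\log\bar\pi(Z|X)$$
for all polynomial forecasts $q_j$ with $j\le k$. For fixed $k$ and large $n$, acceptance implies that the empirical law lies in $\mathcal F_1\cap\dots\cap\mathcal F_k$.

These sets are closed in the topology generated by bounded measurable functions. In this topology the empirical law satisfies the large deviation principle with rate function $\mathrm{KL}(\cdot\|P)$, whose level sets are compact (Dembo and Zeitouni, 1998, Theorem 6.2.10). Apply the upper bound and then let $k\to\infty$. By compactness,
$$\liminf-n^{-1}\log P(\text{accept})\ge\inf\Big\{\mathrm{KL}(\tilde P\|P):\tilde P\in\bigcap_k\mathcal F_k\Big\}.$$
If $\tilde P\ll P$, the largest bracket width under $\tilde P$ also tends to zero. By (A.1), every such law in the intersection has $K(\tilde P,t)\le b$. The right side is therefore at least $I(b)$.

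*Part 2, optimality.* Suppose $\mathrm{KL}(\tilde P\|Q)<b$ for some $Q\in\mathcal P_t$. By the change of measure in Part 1, a test of level $e^{-nb}$ accepts with $\tilde P$-probability tending to one. The data processing inequality gives
$$n\,\mathrm{KL}(\tilde P\|P)\ge\tilde P(\text{accept})\log\frac1{P(\text{accept})}-\log2.$$
The exponent of any such test is thus at most $\lim_{b'\uparrow b}I(b')$. Since $I$ is monotone, this limit equals $I(b)$ for all but countably many $b$. ∎

### E Proofs of Theorem 5.1 and Corollary 5.1

*Part 1.* We have $|G_\kappa|\le1\{d\ne\kappa(x)\}$, so $E[A^2G_\kappa^2]\le v(\kappa)/\delta^2$. Also
$$2E[AG_\kappa]=\Gamma(\tau-t)-E\big[(Y(1)-Y(0)+1)\,1\{D(1)>D(0),\,\kappa(X)\ne*\}\big]\ge\Gamma(\tau-t)-2m(\kappa).$$
A complier has $D\ne\kappa(X)$ with probability at least $\delta$, so $v(\kappa)\ge\delta\Gamma$. The hypothesis then gives $2v(\kappa)/\delta\ge C\sqrt{v(\kappa)L/n}$. Hence $\sigma\le c_0/2$ when $C$ is large. Proposition 4.1 yields
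$$\log\bar E_n\ge n\sigma\{\Gamma(\tau-t)/2-m(\kappa)-Cr_n/n\}-CL.$$
Since $L/(n\sigma)=\sqrt{v(\kappa)L/n}$, this is at least $L$ under the hypothesis.

*Part 2.* Put $s=\sqrt{L/n}$. If a null law has $\mathrm{KL}(P\|Q)\le s^2/4$, the data processing inequality bounds the power by $1/4+(\log2)/L<1/2$. We construct two laws within this divergence, using $\mathrm{KL}\le\chi^2$ and keeping the law of $(X,Z)$ fixed. Let $a_1(x)$ and $a_0(x)$ be the shares of always-takers and never-takers.

*First law: change the effect on compliers.* Let $0\le u(x)\le\gamma(x)$. Where $\gamma+a_1\ge1/2$, lower the complier mean of $Y(1)$ by $u/(16\gamma)$. Elsewhere, raise the complier mean of $Y(0)$ by that amount. In one instrument group this moves mass $u/16$ between two values of $(D,Y)$, each of which keeps probability at least $1/16$. Hence $\mathrm{KL}\le Eu^2/4$, and the LATE falls by $Eu/(16\Gamma)$.

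Define
$$J=\inf_{\mathcal S}\Big\{E[\gamma(X)1\{X\notin\mathcal S\}]+s\sqrt{P(X\in\mathcal S)}\Big\}.$$
If $E\gamma^2\le s^2$, take $u=\gamma$, so that $Eu=\Gamma\ge J$. Otherwise take $u=\min\{\gamma,\vartheta\}$, with $\vartheta$ chosen so that $Eu^2=s^2$. For $\mathcal S=\{\gamma>\vartheta\}$ we have $s^2\le\vartheta Eu$ and $\vartheta P(X\in\mathcal S)\le Eu$, so $J\le2Eu$. In both cases the LATE falls by at least $J/(32\Gamma)$.

*Second law: add compliers.* Let $a=\min\{a_0,a_1\}$, $\bar a=Ea(X)$ and $\nu=\min\{1,s/\sqrt{\bar a}\}/8$. At each $x$, turn mass $\nu a(x)$ of never-takers with $Y(0)=1$ into compliers with $Y(1)=0$. In the group $Z=1$ this moves mass $\nu a$ between two values of $(D,Y)$ of probability at least $a/4$. The other group is unchanged. Hence $\mathrm{KL}\le12\nu^2\bar a\le s^2/4$. As $\tau\ge-1/2$, the LATE falls by
$$\frac{\nu\bar a(1+\tau)}{\Gamma+\nu\bar a}\ge\frac1{32}\min\Big\{1,\frac{\bar a}\Gamma,\frac{s\sqrt{\bar a}}\Gamma\Big\}.$$

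*Comparison with $\varepsilon_n$.* Consider the rule that abstains on $\mathcal S$ and elsewhere predicts $1\{a_1>a_0\}$. Off $\mathcal S$ it errs with probability at most $\gamma+a$. Therefore $\varepsilon_n\le J+s\sqrt{\Gamma+\bar a}$.

Any $\mathcal S$ either misses half of the compliers or has probability at least $\Gamma/2$, so $J\ge\min\{\Gamma,s\sqrt\Gamma\}/2$. This leaves three cases.

- If $\Gamma\le s^2$, then $J\ge\Gamma/2$.
- If $\Gamma>s^2$ and $\bar a\le\Gamma$, then $\varepsilon_n\le4J$.
- If $\bar a>\Gamma>s^2$, then $\varepsilon_n\le3\max\{J,s\sqrt{\bar a}\}$.

In each case one of the two laws lowers the LATE by at least $\min\{1,\varepsilon_n/\Gamma\}/128$, and so lies in $\mathcal P_t$.

*Part 3.* Raise $P(Y=1\mid X,D,Z=0)$ by $\Gamma(\tau-t)\le1/8$. The new law satisfies $\Delta-t\Gamma=0$, and its divergence is at most $12\Gamma^2(\tau-t)^2\le s^2/4$. Conclude as in Part 2. ∎

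*Proof of Corollary 5.1.* Let $U$ be the selection index. Then $X=\rho U+\sqrt{1-\rho^2}\,V'$, with $V'$ standard normal and independent of $U$. Given $U>z$, we have $U-z\to0$ in probability. Among compliers, $X-\rho z$ therefore converges in law to $N(0,1-\rho^2)$. Also $P(X>\rho z+O(1))=\Gamma^{\rho^2+o(1)}$.

For the upper bound, abstain when $X>\rho z-k$ and predict $0$ otherwise. For a large fixed $k$, the ratio $m(\kappa)/\Gamma$ is as small as desired, while $v(\kappa)=\Gamma^{\rho^2+o(1)}$. Part 1 applies at $n=\lceil\Gamma^{-(2-\rho^2)-\epsilon}\rceil$ for any $\epsilon>0$ and small $\Gamma$, since then $r_n/n=o(\Gamma)$.

For the lower bound, a rule with $m(\kappa)<\Gamma/2$ abstains on more than half of the compliers. Because $\gamma$ is increasing, its abstention set is at least as probable as the half-line above the complier median of $X$. Hence $v(\kappa)\ge\Gamma^{\rho^2+o(1)}$. For $n\le\Gamma^{-(2-\rho^2)+\epsilon}$ and small $\Gamma$ it follows that $\varepsilon_n\ge\Gamma/2$, and Part 2 applies. The last claim is Part 3. ∎
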